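# A Short Proof of Minimax Posterior Contraction for Bayesian Histograms on $[0,1]^d$ under Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Jacobs, Patel, Bhattacharya and Pati that Bayesian Histograms contract at the minimax rate, up to logarithms, under the Wasserstein-$p$ distance for all $p\ge1$ and $d\ge1$. The probabilistic part of the proof is a Chernoff bound for the posterior mass of a single set, followed by a union bound. The argument also lowers the logarithmic factors in the rate and removes them when $d>2p$.

## 1 Introduction

For $1\le p<\infty$, the Wasserstein distance between probability measures $\mu$ and $\nu$ on the unit cube is

$$W_p(\mu,\nu):=\left(\inf_{\xi}\int\|x-y\|_2^p\,d\xi(x,y)\right)^{1/p},\tag{1}$$

where $\xi$ ranges over the couplings of $\mu$ and $\nu$. We are concerned with estimating an arbitrary distribution $P_0$ on the cube, in this distance, from $n$ independent observations. Rates for the empirical measure are well understood (Fournier & Guillin, 2015; Weed & Bach, 2019). No estimator has worst case risk of smaller order than $n^{-1/(2p)}$ when $d\le2p$, or $n^{-1/d}$ when $d>2p$ (Singh & Póczos, 2018).

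The Bayesian counterpart is a Posterior Contraction Rate (PCR), the radius of a ball around $P_0$ that holds nearly all of the posterior mass. Wasserstein PCRs were obtained on the real line by Chae et al. (2021), and for non-dominated models such as the Dirichlet process by Camerlenghi et al. (2022). Jacobs et al. (2025) showed that a histogram with a Dirichlet prior attains the minimax rate up to logarithms for every $d$ and $p$. Their result holds uniformly in $P_0$ with summable error probabilities. A version in probability appeared in Jacobs et al. (2023).

Their proof passes through the posterior mean histogram $\bar P_n$ and has three parts. The mean of $W_p^p(P_0,\bar P_n)$ is bounded by a multiresolution inequality and a Multinomial estimate. Its deviations are bounded by Kantorovich duality and McDiarmid's inequality. The spread of the posterior around $\bar P_n$ is bounded by a second multiresolution argument and a Dirichlet estimate. Recent moment bounds for Dirichlet process posteriors also treat the spread of the posterior separately from the error of its centre (Menicucci et al., 2026; Passeggeri et al., 2026). We know of no other proof of the theorem of Jacobs et al. (2025).

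### 1.1 Contributions

We prove that theorem in full, without this decomposition. Draw the data from $P_0$, then draw $P$ from the posterior, and regard the two steps as one experiment. For a fixed union of bins $B$, an explicit moment generating function gives a Gaussian upper tail for $P(B)-P_0(B)$, which accounts for both sources of randomness at once. The cost of transporting $P$ to $P_0$ is controlled by the largest such difference at each dyadic scale, so a union bound finishes the proof.

The posterior mean, duality, McDiarmid's inequality and the two vector estimates are not needed. The multiresolution inequality is used once, and we prove it. Beyond that we use only Markov's inequality and the basic properties of Gamma variables recalled in Section 2.1.

The individual devices are classical.

- The multiresolution inequality, and its proof by matching mass within cells, are found in various forms in Dereich et al. (2013), Boissard & Le Gouic (2014) and Weed & Bach (2019, Proposition 1). Fournier & Guillin (2015) combine it with a deviation bound at each scale for the empirical measure.
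- A union bound over all unions of cells is the usual proof of the Bretagnolle–Huber–Carol inequality (van der Vaart & Wellner, 1996, Proposition A.6.6).
- Beta tails are bounded through a linear combination of two Gamma variables in Dümbgen & Wellner (2014).

Our contribution is to apply these under the joint law of the data and the posterior draw, where one scalar estimate replaces all three parts of the earlier proof.

Sections 2 and 3 recall the model and the notion of contraction. Section 4 states the theorem and deduces it from two lemmas, which are proved in Section 5. Section 6 concludes.

## 2 Bayesian Histogram

### 2.1 General Notations

Fix $d\in\mathbb N$ and $1\le p<\infty$. Following Jacobs et al. (2025), we work with the set $\mathcal P_d$ of Borel probability measures on $[0,1)^d$. For the closed cube, include the endpoint $1$ in the last interval of each partition below; nothing else changes. We write $x_n\lesssim y_n$ if $x_n\le Cy_n$ for all $n\ge n_0$, where $C$ and $n_0$ do not depend on $P_0$.

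For $k\ge0$, let $\mathcal S_k$ be the partition of $[0,1)^d$ into $2^{dk}$ half-open cubes of side $2^{-k}$. Let $\mathcal U_k$ be the collection of all unions of cubes of $\mathcal S_k$, including the empty one. Then $\mathcal U_k\subseteq\mathcal U_{k+1}$ and $|\mathcal U_k|=2^{2^{dk}}$. For finite measures $\mu$ and $\nu$, put

$$\Delta_k(\mu,\nu):=\max_{B\in\mathcal U_k}\big(\mu(B)-\nu(B)\big)=\sum_{S\in\mathcal S_k}\big(\mu(S)-\nu(S)\big)_+.\tag{2}$$

We write $\mathrm{Gamma}(a)$ for the Gamma law with shape $a$ and scale $1$. Its moment generating function is $(1-s)^{-a}$ for $s<1$, and shapes add under independent sums. A vector of independent $\mathrm{Gamma}(a_j)$ variables, divided by its sum, is Dirichlet with parameters $(a_j)$.

### 2.2 Bayesian Histogram Model Definition

Let $Y_1,\dots,Y_n\overset{iid}{\sim}P_0\in\mathcal P_d$, and let $N(B)$ be the number of observations in $B$. Given a sequence $k_n\ge1$, set $K_n:=\lceil\log_2k_n\rceil$ and call the cubes of $\mathcal S_{K_n}$ *bins*. The model spreads a mass $\pi_S$ uniformly over each bin $S$. The prior on $(\pi_S)$ is Dirichlet with parameters $\alpha_{n,S}>0$, whose total we denote by $\bar\alpha_n$.

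The likelihood is proportional to $\prod_S\pi_S^{N(S)}$, so

$$(\pi_S)_{S\in\mathcal S_{K_n}}\mid Y_1,\dots,Y_n\ \sim\ \mathrm{Dirichlet}\big((\alpha_{n,S}+N(S))_{S\in\mathcal S_{K_n}}\big).\tag{3}$$

The posterior $\Pi_n$ is the law on $\mathcal P_d$ of the histogram with these weights. We write $\mathbb P$ and $\mathbb E$ for probability and expectation when the data are drawn from $P_0$ and then $P$ is drawn from $\Pi_n$. Thus, for measurable $F\subseteq\mathcal P_d$,

$$\mathbb P(P\in F)=\mathbb E_{P_0}\Pi_n(F).\tag{4}$$

## 3 Notion of Minimax Posterior Contraction

**Definition 1** (Jacobs et al., 2025). *A sequence $\epsilon_n$ is a minimax-conscious PCR for $\Pi_n$ on $(\mathcal P_d,W_p)$ if there are sequences $z_n\to0$ and $\delta_n\lesssim\epsilon_n$, with $\sum_n\delta_n<\infty$, such that for all sufficiently large $n$,*

$$\sup_{P_0\in\mathcal P_d}P_0\Big(\Pi_n\big(P:W_p(P,P_0)\ge\epsilon_n\big)>z_n\Big)\le\delta_n.$$

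By the Borel–Cantelli lemma, this implies almost sure contraction at rate $\epsilon_n$ under every $P_0$.

## 4 Posterior Contraction Results

The assumptions are those of Jacobs et al. (2025).

**Assumption 1.** *$k_n=n^{1/(2p)}$ if $d\le2p$, and $k_n=n^{1/d}$ if $d>2p$.*

**Assumption 2.** *$\bar\alpha_n\lesssim n^{1/2}$ if $d\le2p$, and $\bar\alpha_n\lesssim n^{1-p/d}$ if $d>2p$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) For every $\gamma>1$ and $C_0>0$, the sequence*

$$\epsilon_n=C_0\begin{cases}n^{-\frac1{2p}}\log^{\frac\gamma p}(n)&d<2p,\\ n^{-\frac1{2p}}\log^{\frac{1+\gamma}p}(n)&d=2p,\\ n^{-\frac1d}\log^{\frac\gamma p}(n)&d>2p,\end{cases}$$

*is a minimax-conscious PCR for $\Pi_n$ on $(\mathcal P_d,W_p)$, with $z_n=n^{-1}$ and $\delta_n=n^{-2}$.*

*(b) The same holds for the smaller sequence $\epsilon_n=C_1r_n^{1/p}$, where*

$$r_n:=\begin{cases}n^{-1/2}\log^{1/2}(n)&d<2p,\\ n^{-1/2}\log(n)&d=2p,\\ n^{-p/d}&d>2p,\end{cases}$$

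*and $C_1$ is large enough in terms of $d$, $p$ and the constant in Assumption 2.*

Part (a) contains Theorem 1 of Jacobs et al. (2025), who take $C_0$ large and obtain $z_n=2\log^{1-\gamma}(n)$. Part (b) needs no extra work, and for $d>2p$ it gives exactly the minimax order $n^{-1/d}$.

The proof rests on two lemmas. The first is the deterministic multiresolution inequality. The second is the only place where the model is used.

**Lemma 1.** *Let $K\ge0$ be an integer, and let $\mu,\nu$ be Borel measures on $[0,1)^d$ with the same finite mass $m$. Then they have a coupling $\xi$ whose cost satisfies*

$$\int\|x-y\|_2^p\,d\xi\le d^{p/2}\Big(2^{-Kp}m+\sum_{k=1}^K2^{-(k-1)p}\Delta_k(\mu,\nu)\Big).$$

**Lemma 2.** *For every $P_0\in\mathcal P_d$, $B\in\mathcal U_{K_n}$ and $t>0$,*

$$\mathbb P\Big(P(B)-P_0(B)>\frac{2\bar\alpha_n}n+t\Big)\le e^{-nt^2/8}.$$

*Proof of Theorem 1.* Let $t>0$ and $t_k:=t+4\sqrt{2^{dk}/n}$, so that $nt_k^2/8\ge nt^2/8+2\cdot2^{dk}$. For each $1\le k\le K_n$, apply Lemma 2 with $t_k$ to each of the $2^{2^{dk}}$ sets in $\mathcal U_k$. By the union bound,

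$$\mathbb P\Big(\Delta_k(P,P_0)>\frac{2\bar\alpha_n}n+t_k\ \text{ for some }1\le k\le K_n\Big)\le e^{-nt^2/8}\sum_{k\ge1}(2e^{-2})^{2^{dk}}\le e^{-nt^2/8}.$$

Now apply Lemma 1 and use $\sum_{k\ge1}2^{-(k-1)p}\le2$. With $\mathbb P$-probability at least $1-e^{-nt^2/8}$,

$$W_p^p(P,P_0)\le d^{p/2}\Big(2^{-K_np}+\frac{4\bar\alpha_n}n+2t+\frac{2^{p+2}}{\sqrt n}\sum_{k=1}^{K_n}2^{k(d/2-p)}\Big).\tag{5}$$

Take $t=\sqrt{24\log(n)/n}$, so that $e^{-nt^2/8}=n^{-3}$ and $t\lesssim r_n$. Since $k_n\le2^{K_n}<2k_n$, the assumptions give $2^{-K_np}+\bar\alpha_n/n\lesssim k_n^{-p}\lesssim r_n$ and

$$\sum_{k=1}^{K_n}2^{k(d/2-p)}\lesssim\begin{cases}1&d<2p,\\ \log(n)&d=2p,\\ k_n^{d/2-p}=n^{1/2-p/d}&d>2p.\end{cases}$$

The right side of Equation 5, which does not involve $P_0$, is therefore at most $Cr_n$ for large $n$.

In both parts of the theorem, $\epsilon_n^p>Cr_n$ for large $n$. In (a) this is because $r_n=o(\epsilon_n^p)$, and in (b) we take $C_1^p>C$. By Markov's inequality and Equation 4, for all $n$ beyond a threshold that does not depend on $P_0$,

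$$P_0\Big(\Pi_n\big(P:W_p(P,P_0)\ge\epsilon_n\big)>n^{-1}\Big)\le n\,\mathbb P\big(W_p(P,P_0)\ge\epsilon_n\big)\le n^{-2}.$$

Finally, $n^{-2}$ is summable and $n^{-2}\le n^{-1/2}\lesssim\epsilon_n$, as Definition 1 requires. $\square$

## 5 Proofs of Auxiliary Lemmas

### 5.1 Proof of Lemma 1

We match as much mass as possible inside the smallest cubes and pass the rest to the next scale.

*Proof of Lemma 1.* Two measures of equal finite mass always have a coupling: their product divided by that mass, or zero if the mass is zero. If both live on one cube of $\mathcal S_K$, any coupling costs at most $d^{p/2}2^{-Kp}$ per unit of mass. This proves the case $K=0$, and we proceed by induction.

Let $K\ge1$. In each $S\in\mathcal S_K$, scale the restrictions of $\mu$ and $\nu$ down to the common mass $\min(\mu(S),\nu(S))$, and couple the two resulting measures. Over all cubes, this costs at most $d^{p/2}2^{-Kp}m$.

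The unmatched parts $\mu'$ and $\nu'$ each have mass $\sum_{S\in\mathcal S_K}(\mu(S)-\nu(S))_+=\Delta_K(\mu,\nu)$. Equal masses were removed from $\mu$ and $\nu$ in every cube of $\mathcal S_K$, so $\Delta_k(\mu',\nu')=\Delta_k(\mu,\nu)$ for $k\le K$. By the case $K-1$, the measures $\mu'$ and $\nu'$ can be coupled at cost at most

$$d^{p/2}\Big(2^{-(K-1)p}\Delta_K(\mu,\nu)+\sum_{k=1}^{K-1}2^{-(k-1)p}\Delta_k(\mu,\nu)\Big).$$

The sum of all these couplings is the required coupling of $\mu$ and $\nu$. $\square$

### 5.2 Proof of Lemma 2

We write $P(B)$ as a ratio of Gamma variables, clear the denominator, and apply a Chernoff bound.

*Proof of Lemma 2.* Put $q:=P_0(B)$ and $u:=q+2\bar\alpha_n/n+t$. We may assume that $u<1$ and that $B$ is neither empty nor the whole cube, since otherwise $P(B)>u$ is impossible. Let $a$ and $a'$ be the sums of the $\alpha_{n,S}$ over the bins inside and outside $B$, and write $N:=N(B)\sim\mathrm{Binomial}(n,q)$. By Equation 3, we may represent $P(B)$ as $G/(G+G')$, where, given the data,

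$$G\sim\mathrm{Gamma}(a+N)\quad\text{and}\quad G'\sim\mathrm{Gamma}(a'+n-N)$$

are independent.

Set $\lambda:=t/4<1/4$, $s:=\lambda(1-u)$ and $s':=-\lambda u$. Then $P(B)>u$ exactly when $sG+s'G'>0$. Apply Markov's inequality, and average first over $(G,G')$ and then over $N$:

$$\begin{aligned}\mathbb P(P(B)>u)\le\mathbb E\,e^{sG+s'G'}&=\mathbb E\Big[(1-s)^{-(a+N)}(1-s')^{-(a'+n-N)}\Big]\\&=(1-s)^{-a}\,(1-s')^{-a'}\Big(\frac q{1-s}+\frac{1-q}{1-s'}\Big)^n.\end{aligned}$$

We have $|s|,|s'|\le\lambda$, and $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$. So the first factor is at most $(1+2\lambda)^a\le e^{2\lambda\bar\alpha_n}$. The second is at most $1$, because $s'<0$. Since $qs+(1-q)s'=-\lambda(u-q)$, the third is at most $(1-\lambda(u-q)+2\lambda^2)^n$. Using $1+x\le e^x$, we conclude that

$$\mathbb P(P(B)>u)\le\exp\big(2\lambda\bar\alpha_n-n\lambda(u-q)+2n\lambda^2\big)=\exp(-n\lambda t+2n\lambda^2)=e^{-nt^2/8}.\qquad\square$$

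## 6 Conclusions

Posterior contraction of the Bayesian Histogram in $W_p$ reduces to a tail bound for the mass of one set, once the data and the posterior draw are averaged together. The union bound suffices because, at scale $k$, it costs a deviation of order $\sqrt{2^{dk}/n}$. That is the same order that variance calculations give.

The finite sample bound in Equation 5 uses neither assumption, and it depends on the posterior only through the law of the bin masses in Equation 3. It therefore also holds for a Dirichlet process prior whose base measure has total mass $\bar\alpha_n$ and charges every bin. We make no claim that the logarithmic factors remaining in Theorem 1(b) for $d\le2p$ are optimal.
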